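# Online Instrumental Variable Regression at the Rate of the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Online instrumental variable regression (OIVR) replaces the two regressions of two-stage least squares with no-regret learners. Its known guarantee needs no correctly specified model, but is only asymptotic, and the proof loses a square root of the first-stage average regret. We give a one-pass reduction whose excess risk on the same objective is *linear* in the average regret of its learners, measured on linear losses. With strong instruments, a final small quadratic program makes the dependence *quadratic*. Online gradient descent then yields excess risk $O(\min\{B/\sqrt T,\ B^2/(\mu T)\})$, where $B$ bounds the first-stage coefficients and $\mu$ is the instrument strength. The bound involves no dimension, no logarithm and no eigenvalue of the instrument covariance, and the algorithm knows neither $B$ nor $\mu$. We prove a matching minimax lower bound, and show that the original algorithm with online gradient descent can have excess risk $\Omega(T^{-1/4})$.

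## Introduction

Instrumental variable regression (IVR) estimates the dependence of a target on features that are correlated with the noise. In many applications the linear model behind it is only an approximation. Linear predictive state models are fit to nonlinear dynamics, and in econometrics different instruments can identify different effects (Lee 2018). The two-stage objective remains well defined in these cases, and one would like to minimize it from a stream.

Venkatraman et al. (2016) introduced OIVR for this purpose. Their main theorem states that its excess risk tends to zero for i.i.d. data with a positive definite instrument covariance. Their proof gives a bound of order $\sqrt{r/T}$ for first-stage regret $r$, with a constant that depends on that covariance.

Later finite-sample analyses of streaming IVR assume that the linear model is true. Della Vecchia and Basu (2023) obtain $O(d_xd_z\log^2T)$ identification regret with second-order updates. Chen et al. (2024) obtain squared error $O(T^{-1+\iota})$, for any $\iota>0$, with gradient updates under eigenvalue conditions on both stages. Both allow unbounded features, which we do not.

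In the batch setting, orthogonal scores reduce the effect of the first stage to products of nuisance errors (Foster and Syrgkanis 2023; Ghassami, Robins, and Rotnitzky 2025; El Khoury et al. 2026), including when no structural equation holds (Shen et al. 2026). Here a product bound would require an accurate regression of the target on the instruments, and our assumptions do not make that regression learnable. Balancing weights can work with assumptions on one nuisance function only (Hirshberg and Wager 2021; see also Gu et al. 2026). They model a conditional mean, whereas our first stage is only a best linear predictor.

In this work, we determine the optimal rate for the objective of Venkatraman et al. without assuming either stage to be correct. Specifically, we train the first stage to satisfy its normal equations, which can be done much faster than learning its predictions. The resulting bound is linear or quadratic in the average regret (Theorem 2). It is minimax optimal in Euclidean geometry, and both exponents are optimal for every polynomial regret rate (Theorem 4). We also show that the original algorithm does not attain it (Proposition 5). Finally, we extend the result to mixing dynamical systems.

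## Instrumental Variable Regression

Let $(x_t,y_t,z_t)$ be i.i.d. copies of features $x\in\mathbb R^{d_x}$, targets $y\in\mathbb R^{d_y}$ and instruments $z\in\mathbb R^{d_z}$. The population versions of the two stages are

$$M^*\in\arg\min_M \mathbf E\|Mz-x\|^2,\qquad A^*\in\arg\min_{A\in\mathcal A}R(A),\qquad R(A)=\mathbf E\|AM^*z-y\|^2 .$$

The variable $M^*z$ is almost surely unique even when $M^*$ is not. We call $R(A)-R(A^*)$ the *excess risk*. Define

$$Q=\mathbf E[(M^*z)(M^*z)^\top],\qquad C=\mathbf E[y(M^*z)^\top],\qquad \mu=\lambda_{\min}(Q)\ge0 .$$

We assume that $\|x\|\le1$, that $\mathbf E\|y\|^2\le1$, and that $\mathcal A$ is a nonempty closed convex subset of the unit Frobenius ball.

Let $v=(x;y)\in\mathbb R^d$ be the stacked vector, with $d=d_x+d_y$. The geometry of the instruments is described by a norm $N$ on $\mathbb R^{d\times d_z}$, with dual $N_*$ under the trace inner product. We assume that, for all $U$ and all $d\times d$ matrices $P$,

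$$N(PU)\le\|P\|_{\rm op}N(U),\qquad \|Uz\|\le N(U)\ \text{ almost surely}. \tag{1}$$

The second condition gives $N_*(uz^\top)\le\|u\|$ for every vector $u$. To evaluate $N(M)$ for a matrix with $d_x$ rows, we append zero rows.

The main examples are $N_p(U)=(\sum_j\|Ue_j\|^p)^{1/p}$, which satisfy (1) when $\|z\|_q\le1$ and $1/p+1/q=1$. After rescaling, the Frobenius norm $N_2$ gives the setting of Venkatraman et al. They do not list a bound on $x$, but it is the usual condition for their first-stage learners to have regret guarantees. We drop their assumptions that $y$ is bounded and that $\mathbf E[zz^\top]\succ0$.

## Balanced Online Instrumental Variable Regression

An online linear learner picks $U_t$ from a compact convex set $\mathcal K$ and then receives a gradient $g_t$. We consider deterministic learners. Such a learner has *regret bound* $r\ge\sqrt n$ over $n$ rounds, for a gradient norm $|\cdot|$, if on every sequence

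$$\sum_{t=1}^n\langle g_t,U_t\rangle-\min_{U\in\mathcal K}\sum_{t=1}^n\langle g_t,U\rangle\le r\Big(1+\frac1n\sum_{t=1}^n|g_t|^2\Big)^{1/2}. \tag{2}$$

Padding with zero gradients gives the same bound on every prefix. For example, online gradient descent (OGD) with steps $\sqrt2\,(\sum_{s\le t}\|g_s\|_F^2)^{-1/2}$ has regret at most $(8\sum_t\|g_t\|_F^2)^{1/2}$ on a set of diameter at most 2 (Orabona 2019). It therefore has $r=3\sqrt n$.

OIVR regresses $x$ on $z$ and then regresses $y$ on the fitted values. Algorithm 1 differs in three ways:

- The first stage fits both $x$ and $y$.
- Its learner chooses the *increments* of the regression matrix, as in the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona (2023).
- The second stage multiplies the fitted residual by the *raw* feature, as in dual methods (Sutton et al. 2009; Muandet et al. 2020).

**Algorithm 1** Balanced OIVR with $T=2n$ samples

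*Input:* $\mathrm{LEARN}_1$ on the unit ball of $N$, with regret bound $r_1$ for $N_*$; $\mathrm{LEARN}_2$ on $\mathcal A$, with regret bound $r_2$ for $\|\cdot\|_F$.

1. Set $W_0=0\in\mathbb R^{d\times d_z}$ and $\eta=1/(4r_1)$.
2. For $t=1,\dots,n$:
   - Get $\Delta_t$ from $\mathrm{LEARN}_1$.
   - Set $W_t=W_{t-1}+\eta\Delta_t$ and $V_t=(W_{t-1}+W_t)/2$.
   - Send $g_t=(V_tz_t-v_t)z_t^\top$ to $\mathrm{LEARN}_1$.
3. Set $\bar W=\frac1n\sum_{t\le n}V_t$.
4. For $t=n+1,\dots,2n$:
   - Get $A_t$ from $\mathrm{LEARN}_2$ and set $(\hat x_t;\hat y_t)=\bar Wz_t$.
   - Send $G_t=(A_t\hat x_t-\hat y_t)x_t^\top$ to $\mathrm{LEARN}_2$.
5. Return $\bar A=\frac1n\sum_{t>n}A_t$.
6. (Optional.) Set $(\hat Q;\hat C)=\frac1n\sum_{t>n}\bar Wz_tx_t^\top$. Let $\hat Q_+$ be the Frobenius projection of $\hat Q$ onto the symmetric positive semidefinite matrices. Return $\hat A\in\arg\min_{A\in\mathcal A}\ \langle A\hat Q_+,A\rangle-2\langle\hat C,A\rangle$.

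All averages are maintained incrementally. With OGD and $\mathcal A$ a ball, the memory and the time per sample are $O(d(d_z+d_x))$. The optional solve does not involve $d_z$. If $T$ is unknown, we restart with doubled $n$ and report the last completed run, which uses at least a quarter of the data.

## Performance Analysis of Balanced OIVR

We begin with the property of the first stage on which the main theorem rests. Complete proofs are in the appendix. For a fixed matrix $W$, let

$$L(W)=\mathbf E\|Wz-v\|^2,\qquad H(W)=\mathbf E[(Wz-v)z^\top].$$

**Lemma 1.** *Algorithm 1 satisfies $\mathbf E\,L(\bar W)\le3$ and $\big(\mathbf E\,N_*(H(\bar W))^2\big)^{1/2}\le14\,r_1/n$.*

The lemma makes no assumption on the size of the minimizer of $L$. For related small-gradient guarantees, see Foster et al. (2019) and the reduction from gradient equilibrium to regret of Lee et al. (2026).

**Theorem 2.** *Let*

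$$\varepsilon=\inf_M\Big\{N(M)\frac{r_1}n+\big(\mathbf E\|(M-M^*)z\|^2\big)^{1/2}\Big\}\le N(M^*)\frac{r_1}n,\qquad \delta=14\varepsilon+\frac4{\sqrt n}.$$

*Then the outputs of Algorithm 1 satisfy*

$$\mathbf E\,R(\bar A)-R(A^*)\le80\,\varepsilon+10\,\frac{r_2}n, \tag{3}$$

$$\mathbf E\,R(\hat A)-R(A^*)\le\min\Big\{6\delta,\ \frac{8\delta^2}\mu\Big\},\qquad \mathbf E\|\hat A-A^*\|_F^2\le\frac{8\delta^2}{\mu^2}, \tag{4}$$

*where $1/0=\infty$.*

The idea is as follows. Up to an additive constant, $R$ is determined by $\mathbf E[v(M^*z)^\top]$. The residual $x-M^*z$ is orthogonal to every linear function of $z$, so

$$\mathbf E[Wz\,x^\top]-\mathbf E[v(M^*z)^\top]=H(W)M^{*\top}.$$

The first term is an average of observable quantities, and Lemma 1 makes the right side small at $W=\bar W$. No step converts an excess loss into a distance, which is where the earlier square root arose.

Condition (2) restricts how the regret grows with the gradients, so it asks more of a learner than no-regret on bounded gradients. The next lemma shows that it costs only a constant in the achievable rate. Its proof follows the martingale construction of regularizers (Pisier 1975; Srebro, Sridharan, and Tewari 2011). The learner it produces need not be efficient.

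**Lemma 3.** *Suppose some learner on the unit ball of $N$ has regret at most $\rho$ on all length-$n$ sequences with $N_*(g_t)\le1$, where $\rho\ge\sqrt n$. Then some learner satisfies (2) with $r=52\rho$. For $N_p$ with $2\le p<\infty$, some learner satisfies (2) with $r=52\,n^{1-1/p}$.*

With $B=\max\{1,N(M^*)\}$ and OGD as $\mathrm{LEARN}_2$, Theorem 2 gives the following orders.

| Norm | Instruments | $r_1$ | Excess risk of $\bar A$ and $\hat A$ | Excess risk of $\hat A$ if $\mu>0$ |
|---|---|---|---|---|
| $N_2$ | $\lVert z\rVert_2\le1$ | $\sqrt T$ | $B/\sqrt T$ | $B^2/(\mu T)$ |
| $N_1$ | $\lVert z\rVert_\infty\le1$ | $\sqrt{T\log(2d_z)}$ | $B\sqrt{\log(2d_z)/T}$ | $B^2\log(2d_z)/(\mu T)$ |
| $N_p$, $p>2$ | $\lVert z\rVert_q\le1$ | $T^{1-1/p}$ | $BT^{-1/p}$ | $B^2T^{-2/p}/\mu$ |

The first row uses OGD and the third uses Lemma 3. For the second, run one OGD on the Euclidean unit ball for each column, and weight the columns by AdaHedge. On loss vectors $\ell_t$, AdaHedge has regret $O((\log(2d_z)\sum_t\|\ell_t\|_\infty^2)^{1/2})$ (Orabona 2019), and the two regrets add.

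### Lower Bounds

Take $d_x=d_y=1$, $\mathcal A=[-1,1]$ and $0\le\mu_0\le\frac12$. Let $\mathcal P_p(B,\mu_0)$ be the set of distributions, with any finite $d_z$, such that

- $|x|,|y|,\|z\|_q\le1$ and $\mathbf E[zz^\top]\succ0$;
- $N_p(M^*)\le B$ and $\mu\ge\mu_0$;
- $R$ has a unique minimizer over $\mathbb R$, which lies in $\mathcal A$.

For $p\ge2$ these distributions satisfy the assumptions of Venkatraman et al. as well as ours.

**Theorem 4.** *Consider any estimator based on $T$ samples, online or batch.*

*(a) If $2\le B\le\sqrt T$, its worst-case expected excess risk over $\mathcal P_2(B,\mu_0)$ is at least*

$$2^{-12}\min\Big\{\frac B{\sqrt T},\ \frac{B^2}{\mu_0T}\Big\},$$

*even when $d_z=2$.*

*(b) Let $2<p<\infty$ and $\alpha>1/p$. For all sufficiently large $T$, its worst-case expected excess risk over $\mathcal P_p(2,\mu_0)$ is at least $c_{p,\alpha}\min\{T^{-\alpha},\ T^{-2\alpha}/\mu_0\}$, with $c_{p,\alpha}>0$.*

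Thus the first row of the table is optimal jointly in $T$, $B$ and $\mu$, and the exponents in the third row are optimal.

Part (a) also explains why we measure regret on linear losses. For $B=d_z=2$, the Online Newton Step has $O(\log T)$ square-loss regret in both stages (Hazan, Agarwal, and Kale 2007). Yet every method has worst-case excess risk $\Omega(T^{-1/2})$. No reduction can therefore be linear in the square-loss regret.

Venkatraman et al. remark that OIVR with OGD converges at rate $T^{-1/2}$. The next result shows that this does not hold uniformly over bounded distributions.

**Proposition 5.** *Fix $c\in(0,1]$. Run the original OIVR with first stage*

$$M_0=0,\qquad M_t=M_{t-1}-\frac c{\sqrt t}(M_{t-1}z_t-x_t)z_t^\top .$$

*Let the second stage be any learner on $[-1,1]$ with square-loss regret $o(T^{3/4})$ on data in $[-1,1]^2$. For all sufficiently large $T$, some distribution in $\mathcal P_2(2,0)$ makes the expected excess risk at least $T^{-1/4}/128$.*

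## Online Learning for Dynamical Systems

Predictive state learning applies IVR to windows of an observation sequence (Hefny, Downey, and Gordon 2015). The instrument is the past $z_t=o_{t-k:t-1}$, the feature is the future $x_t=o_{t:t+k-1}$, and the target is the extended future $y_t=o_{t:t+k}$. These triples are dependent, but the blocking argument of Yu (1994) transfers Theorem 2 to them.

Suppose $(o_t)$ is stationary and scaled so that our norm assumptions hold. Let $\beta(\tau)$ be the total variation distance between the law of $(o_{\le0},o_{\ge\tau})$ and the product of its two marginals. Keep one triple every $2k+\tau$ steps, so that consecutive windows are $\tau$ steps apart.

By the triangle inequality, the law of $2n$ kept triples is within $2n\beta(\tau)$ of the i.i.d. law. Since $0\le R\le4$ on $\mathcal A$, the excess risk bounds in (3) and (4) hold with an additional $8n\beta(\tau)$.

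If $\beta(\tau)\le e^{-\tau/\tau_0}$, take $\tau=\lceil2\tau_0\log T\rceil$. With OGD, a single trajectory of length $T$ then gives $\hat A$ an excess risk of

$$O\Big(\min\Big\{B\sqrt{\frac{k+\tau}T},\ \frac{B^2(k+\tau)}{\mu T}\Big\}\Big).$$

The dynamics need not be linear, and the past observations may be collinear.

## Conclusion

We have reduced IVR to online linear learning with an excess risk that is linear in the average regret, and quadratic under strong instruments. With gradient descent, the reduction attains the minimax rate in one pass, for any number of instruments and without a correct model. The guarantees are in expectation, and we have not evaluated the algorithm experimentally.

## Proofs of Theorems and Lemmas

Throughout, $\mathbf E_{t-1}$ denotes expectation given the first $t-1$ samples.

### Proof of Theorem 2

*Bias of the moments.* Define $\Gamma=\mathbf E[v(M^*z)^\top]$ and, for fixed $W$, $\Gamma_W=\mathbf E[Wz\,x^\top]$. The normal equations $\mathbf E[(x-M^*z)z^\top]=0$ give

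$$\Gamma=(Q;C),\qquad \Gamma_W=\mathbf E[Wz(M^*z)^\top].$$

Take any $M$, and any $P\in\mathbb R^{d\times d_x}$ with $\|P\|_F\le1$. By (1), $N(PM)\le N(M)$. Hence

$$\begin{aligned}\langle\Gamma_W-\Gamma,P\rangle&=\langle H(W),PM\rangle+\mathbf E\langle Wz-v,\ P(M^*-M)z\rangle\\&\le N_*(H(W))\,N(M)+L(W)^{1/2}\big(\mathbf E\|(M^*-M)z\|^2\big)^{1/2}.\end{aligned}$$

Maximize over $P$ and set $W=\bar W$. Applying Minkowski's inequality and Lemma 1, and then taking the infimum over $M$, we get

$$\big(\mathbf E\|\Gamma_{\bar W}-\Gamma\|_F^2\big)^{1/2}\le14\varepsilon. \tag{5}$$

For $t>n$, sample $t$ is independent of $\bar W$. Since $\|x_t\|\le1$ and $\mathbf E\|v\|^2\le2$, Lemma 1 also gives

$$\mathbf E\|\bar Wz_tx_t^\top\|_F^2\le\mathbf E\|\bar Wz_t\|^2\le(\sqrt3+\sqrt2)^2\le10. \tag{6}$$

*Proof of (3).* Let $J(A)=[A,\,-I]$, so that $\|J(A)\|_{\rm op}\le\sqrt2$ on $\mathcal A$. We have

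$$\nabla R(A)=2J(A)\Gamma,\qquad G_t=J(A_t)\bar Wz_tx_t^\top .$$

Thus $\mathbf E_{t-1}G_t=J(A_t)\Gamma_{\bar W}$, and $\mathbf E\|G_t\|_F^2\le20$ by (6). By convexity and $\|A_t-A^*\|_F\le2$,

$$R(A_t)-R(A^*)\le2\,\mathbf E_{t-1}\langle G_t,A_t-A^*\rangle+4\sqrt2\,\|\Gamma_{\bar W}-\Gamma\|_F .$$

Average over $t$ and take expectations. Using (2), (5) and Jensen's inequality,

$$\mathbf E\,R(\bar A)-R(A^*)\le2\sqrt{21}\,\frac{r_2}n+56\sqrt2\,\varepsilon,$$

which implies (3).

*Proof of (4).* Given $\bar W$, the matrix $(\hat Q;\hat C)$ is an average of $n$ i.i.d. terms with mean $\Gamma_{\bar W}$. By (6), its mean squared distance from $\Gamma_{\bar W}$ is at most $10/n$. Projection cannot increase the distance from $\hat Q$ to $Q\succeq0$. Together with (5), this shows that

$$D=\|(\hat Q_+;\hat C)-\Gamma\|_F\quad\text{satisfies}\quad\mathbf ED^2\le\delta^2 .$$

Let $\hat R$ be the objective in step 6. The gradient of $R-\hat R$ is $2J(A)(\Gamma-(\hat Q_+;\hat C))$, whose norm on $\mathcal A$ is at most $2\sqrt2D$. Since $\hat R(\hat A)\le\hat R(A^*)$,

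$$R(\hat A)-R(A^*)\le2\sqrt2\,D\,\|\hat A-A^*\|_F\le6D .$$

First-order optimality of $A^*$ and $Q\succeq\mu I$ give $R(\hat A)-R(A^*)\ge\mu\|\hat A-A^*\|_F^2$. For $\mu>0$ it follows that

$$\|\hat A-A^*\|_F\le\frac{2\sqrt2D}\mu,\qquad R(\hat A)-R(A^*)\le\frac{8D^2}\mu .$$

Taking expectations proves (4). ∎

### Proof of Lemma 1

Write $r=r_1$. The iterates satisfy $N(W_t)\le\eta n$, so all second moments below are finite. Since $L$ is quadratic and $V_t$ is the midpoint of $W_{t-1}$ and $W_t$,

$$L(W_t)-L(W_{t-1})=2\eta\langle H(V_t),\Delta_t\rangle. \tag{7}$$

Both $\Delta_t$ and $V_t$ are determined by the first $t-1$ samples. Therefore $\mathbf E_{t-1}g_t=H(V_t)$ and, by (1), $\mathbf E_{t-1}N_*(g_t)^2\le L(V_t)$.

*The loss stays bounded.* Let $\Lambda=\max_{0\le k\le n}\mathbf EL(W_k)$. Convexity gives $\mathbf EL(V_t)\le\Lambda$. Sum (7) up to $k$ and apply (2) to that prefix with comparator $0$. By Jensen's inequality,

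$$\mathbf EL(W_k)=L(0)+2\eta\,\mathbf E\sum_{t\le k}\langle g_t,\Delta_t\rangle\le2+\tfrac12\sqrt{1+\Lambda}.$$

Thus $\Lambda-\frac12\sqrt{1+\Lambda}\le2$. The left side is increasing and equals 2 at $\Lambda=3$, so $\Lambda\le3$. In particular, $\mathbf EL(\bar W)\le3$ and $\mathbf EN_*(g_t)^2\le3$.

*The normal equations nearly hold.* Let $\xi_t=g_t-H(V_t)$. These are martingale differences with $\mathbf EN_*(\xi_t)^2\le12$. Put

$$S=\Big(1+\frac1n\sum_tN_*(g_t)^2\Big)^{1/2},\qquad S'=\Big(1+\frac1n\sum_tN_*(\xi_t)^2\Big)^{1/2},$$

so that $\mathbf ES^2\le4$ and $\mathbf ES'^2\le13$.

On the unit ball of $N$, the minimum in (2) equals $-N_*(\sum_tg_t)$. By (7) and $L\ge0$, we have $-\sum_t\langle H(V_t),\Delta_t\rangle\le L(0)/(2\eta)\le4r$. Hence

$$N_*\Big(\sum_tg_t\Big)\le rS-\sum_t\langle g_t,\Delta_t\rangle\le rS+4r-\sum_t\langle\xi_t,\Delta_t\rangle .$$

We control the noise with an auxiliary sequence, as in Nemirovski et al. (2009). Let $\Delta_t'$ be the plays of a copy of $\mathrm{LEARN}_1$ that is fed $\xi_1,\xi_2,\dots$. Then $\Delta'_t$ is determined by the first $t-1$ samples, and

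$$N_*\Big(\sum_t\xi_t\Big)\le rS'-\sum_t\langle\xi_t,\Delta_t'\rangle .$$

Since $H$ is affine, $nH(\bar W)=\sum_tg_t-\sum_t\xi_t$. Adding the two bounds,

$$nN_*(H(\bar W))\le r(S+S'+4)-\sum_t\langle\xi_t,\Delta_t+\Delta_t'\rangle .$$

The last sum is a martingale whose increments have variance at most $\mathbf E\langle g_t,\Delta_t+\Delta_t'\rangle^2\le12$. The root mean square of the left side is therefore at most

$$(2+\sqrt{13}+4)\,r+\sqrt{12n}\le14r,$$

where we used $r\ge\sqrt n$. ∎

### Proof of Lemma 3

Let $\sigma_t$ be independent fair signs. Call $(h_t)$ predictable if $h_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Feeding $\sigma_th_t$ to the given learner and taking expectations shows that

$$\mathbf EN_*\Big(\sum_{t\le n}\sigma_th_t\Big)\le\rho\quad\text{for all predictable }(h_t)\text{ with }N_*(h_t)\le1. \tag{8}$$

For $N_p$ with $p\ge2$, the dual norm is $N_q$ with $q\le2$. For Euclidean vectors $a,b$,

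$$\tfrac12\big(\|a+b\|^q+\|a-b\|^q\big)\le(\|a\|^2+\|b\|^2)^{q/2}\le\|a\|^q+\|b\|^q .$$

Applying this to each column and each step gives (8) with $\rho=n^{1/q}$. It now suffices to construct a learner from (8).

*Unbounded steps.* Consider a predictable sequence with $N_*(h_t)\le1$, stopped at an integrable stopping time $\tau$. Cut it into blocks of length $n$. By (8), block $b\ge0$ has expected norm at most $\rho\Pr(\tau>bn)$. The stopped sum thus has expected norm at most $\rho(1+\mathbf E\tau/n)$.

Now let $h_1,\dots,h_n$ be predictable with arbitrary norms, and put $k_t=1+\lfloor N_*(h_t)\rfloor$. Generate $\sigma_t$ as the exit side of a simple random walk run from 0 to $\pm k_t$, and multiply the steps of this walk by $h_t/k_t$. The scaled steps have norm at most 1 and sum to $\sigma_th_t$. Their conditional expected number is $k_t^2\le2+2N_*(h_t)^2$. Concatenating the walks gives

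$$\mathbf EN_*\Big(\sum_{t\le n}\sigma_th_t\Big)\le3\rho+\frac{2\rho}n\sum_{t\le n}\mathbf EN_*(h_t)^2. \tag{9}$$

*A potential.* For $0\le k\le n$, define

$$\Phi_k(X)=\sup_{h\ \rm predictable}\mathbf E\Big[N_*\Big(X+\sum_{t\le k}\sigma_th_t\Big)-\frac{2\rho}n\sum_{t\le k}N_*(h_t)^2\Big].$$

Then $\Phi_0=N_*$, and (9) gives $\Phi_k(X)\le N_*(X)+3\rho$. Each $\Phi_k$ is convex and 1-Lipschitz for $N_*$, so its subgradients lie in the unit ball of $N$. Choosing $h_1=2g$ in the supremum shows that, for $k<n$,

$$\Phi_{k+1}(X)\ge\tfrac12\big[\Phi_k(X+2g)+\Phi_k(X-2g)\big]-\frac{8\rho}nN_*(g)^2 .$$

At round $t$, let $k=n-t$ and $X=\sum_{s<t}g_s$, and play $\Delta_t\in-\partial\Phi_k(X)$. The function $f(g)=\Phi_k(X+g)-\Phi_k(X)+\langle g,\Delta_t\rangle$ is convex, nonnegative and zero at 0. Hence $f(g)\le\frac12[f(2g)+f(-2g)]$, which yields

$$\langle g_t,\Delta_t\rangle+\Phi_k(X+g_t)\le\Phi_{k+1}(X)+\frac{8\rho}nN_*(g_t)^2 .$$

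Telescoping bounds the regret by $3\rho+\frac{8\rho}n\sum_tN_*(g_t)^2$.

*Doubling.* Let $j(t)$ be the least integer $j\ge0$ with $\sum_{s<t}N_*(g_s)^2\le4^jn$. On the rounds with $j(t)=j$, use a fresh copy of the learner above and feed it $g_t/2^j$.

The rounds with $j(t)=j(t+1)=j$ form an initial segment of that copy's run, and their total squared norm is at most $4^jn$. They contribute regret at most $11\rho\,2^j$. A round with $j(t+1)>j(t)$ contributes at most $2N_*(g_t)\le2\sqrt n\,2^{j(t+1)}$, and such rounds have distinct values of $j(t+1)$.

With $j^*=j(n+1)$, the total regret is at most $13\rho\,2^{j^*+1}$. Finally, $2^{j^*}\le2(1+\frac1n\sum_tN_*(g_t)^2)^{1/2}$, which gives (2) with $r=52\rho$. ∎

### Proof of Theorem 4

Both parts use one family of distributions. Fix $a,s\in(0,1]$, $\theta_0\in[\frac12,1]$ and $u\in[0,1]^m$. Put $\kappa=\max\{a,2\mu_0\}\le1$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$.

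With probability $\frac12$, let $(z,x,y)=(e_0,\ \sqrt\kappa,\ -a\theta_0/(2\sqrt\kappa))$. Otherwise draw a cell $j$ uniformly from $\{1,\dots,m\}$, and let

$$(z,x,y)=\begin{cases}(se_j,\,a,\,1)&\text{with probability }1/2,\\(e_j,\,0,\,0)&\text{with probability }s^2u_j/2,\\(0,\,0,\,0)&\text{with probability }(1-s^2u_j)/2.\end{cases}$$

All variables are bounded by 1, and $\mathbf E[zz^\top]$ is diagonal and positive definite. With $\theta=\frac1m\sum_j(1+u_j)^{-1}\in[\frac12,1]$, direct calculation gives

$$M_0^*=\sqrt\kappa,\qquad M_j^*=\frac a{s(1+u_j)},\qquad Q=\frac\kappa2+\frac{a^2\theta}4,\qquad C=\frac{a(\theta-\theta_0)}4 .$$

Hence $\mu_0\le\kappa/2\le Q\le3\kappa/4$, and the minimizer $A^*=C/Q$ satisfies $|A^*|\le\frac14$. The excess risk of $A$ is $Q(A-A^*)^2$. If $A$ has the wrong sign, meaning $A(\theta-\theta_0)\le0$, then

$$R(A)-R(A^*)\ge\frac{C^2}Q\ge\frac{(\theta-\theta_0)^2}{12}\min\Big\{a,\frac{a^2}{2\mu_0}\Big\}. \tag{10}$$

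*Part (a).* Take $m=1$, $s=T^{-1/2}$, $a=B/(2\sqrt T)$, $\theta_0=\frac34$ and $u\in\{0,1\}$. Then $\|M^*\|_F^2\le1+B^2/4\le B^2$, and $\theta-\theta_0=\pm\frac14$.

The two laws differ by $s^2/4$ in total variation, so their $T$-fold products differ by at most $\frac14$. Under one of them, the estimator therefore has the wrong sign with probability at least $\frac38$. By (10), its expected excess risk is at least $\frac1{512}\min\{a,a^2/(2\mu_0)\}$, which gives the claim.

*Part (b).* We use moment matching (see, e.g., Wu and Yang 2016). Choose an integer $K\ge1$ with $(1+1/K)/p\le\alpha$. Take $s=1$, $m=\lceil T^{1+1/K}\rceil$ and $a=m^{-1/p}$. Then $N_p(M^*)^p\le2$ and $a\ge T^{-\alpha}/2$.

Let $\nu_0$ put mass $2^{-K}\binom{K+1}i$ on $i/(K+1)$ for each even $i\in\{0,\dots,K+1\}$. Let $\nu_1$ do the same for odd $i$. Integration against $\nu_0-\nu_1$ is a multiple of a finite difference of order $K+1$. It vanishes on polynomials of degree at most $K$. It does not vanish on $1/(1+u)$, whose derivative of order $K+1$ has constant nonzero sign.

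Write the two means of $1/(1+u)$ as $\theta_0\pm2\gamma$, where $\gamma>0$ depends only on $K$. Under hypothesis $b\in\{0,1\}$, draw the $u_j$ independently from $\nu_b$.

Reveal the cell of each sample to the estimator. The law of these labels does not depend on $u$. The probability that some cell is drawn more than $K$ times is at most

$$m\binom T{K+1}(2m)^{-K-1}\le\frac14 .$$

Otherwise, the likelihood given the labels is a product over $j$ of polynomials in $u_j$ of degree at most $K$. Its average is the same under both hypotheses. The two mixtures are thus within $\frac14$ in total variation.

Consequently, under one hypothesis the estimate $A$ satisfies $A(\mathbf E\theta-\theta_0)\le0$ with probability at least $\frac38$. For large $T$, Chebyshev's inequality gives $|\theta-\mathbf E\theta|\le\gamma$ with probability at least $\frac78$. So with probability at least $\frac14$, the sign is wrong and $|\theta-\theta_0|\ge\gamma$. By (10), the expected excess risk averaged over $u$ is at least $\frac{\gamma^2}{48}\min\{a,a^2/(2\mu_0)\}$. Some $u$ attains at least this value. ∎

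### Proof of Proposition 5

In the original OIVR, $\bar M_t=\frac1t\sum_{i\le t}M_i$ and $\hat x_t=\bar M_tz_t$. The second learner plays $A_{t-1}$, suffers the loss $(A_{t-1}\hat x_t-y_t)^2$, and updates to $A_t$. The output is $\bar A_T=\frac1T\sum_{t=1}^TA_t$.

Let $s=T^{-1/4}/4$, and let $(z,x,y)$ be uniform on the two points

$$(e_1,\ \sqrt s,\ -\sqrt s/2)\qquad\text{and}\qquad(se_2,\ s,\ 1).$$

Then $M^*=(\sqrt s,1)$, $Q=(s+s^2)/2$, $C=s/4$ and $A^*=1/(2+2s)\in[\frac14,\frac12]$. This distribution lies in $\mathcal P_2(2,0)$.

*First stage.* Write $M_t=(\sqrt s\,\phi_t,\ \psi_t)$. The first point multiplies $1-\phi$ by $1-c/\sqrt t$, and the second multiplies $1-\psi$ by $1-cs^2/\sqrt t$. Therefore, for $t\le T$,

$$0\le\phi_t\le1,\qquad\mathbf E(1-\phi_t)\le e^{-c\sqrt t/2},\qquad0\le\psi_t\le2s^2\sqrt T=\tfrac18 .$$

Let $\bar\phi_t,\bar\psi_t$ be the running averages, and put $b_t=\bar\psi_{t-1}$ with $b_1=0$. Then $\mathbf E(1-\bar\phi_t)=O(1/t)$ and $|\bar\psi_t-b_t|\le1/t$.

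Define $\tilde x_t=\sqrt s$ at the first point and $\tilde x_t=sb_t$ at the second. It follows that $\mathbf E\sum_t|\hat x_t-\tilde x_t|=O(\log T)$. Replacing $\hat x_t$ by $\tilde x_t$ changes each loss by at most $4|\hat x_t-\tilde x_t|$, so the expected regret on the modified losses is still $o(T^{3/4})$.

*Second stage.* For $|A|\le1$,

$$\mathbf E_{t-1}(A\tilde x_t-y_t)^2=\frac s2\Big(A+\frac12\Big)^2+\frac12(Asb_t-1)^2=\frac s2\Big(A+\frac12-b_t\Big)^2+c_t+O(s^2),$$

where $c_t$ does not depend on $A$. Compare with $A=-\frac12$ and divide the regret bound by $sT/2=T^{3/4}/8$. Since $0\le b_t\le\frac18$,

$$\frac1T\sum_t\mathbf E\Big(A_{t-1}+\frac12-b_t\Big)^2\le\frac1{64}+o(1).$$

By Jensen's inequality, $\mathbf E\bar A_T\le-\frac12+\frac18+\frac18+o(1)$, which is negative for large $T$. As $A^*\ge\frac14$, the expected excess risk is

$$Q\,\mathbf E(\bar A_T-A^*)^2\ge\frac s2\cdot\frac1{16}=\frac{T^{-1/4}}{128}.\qquad∎$$
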